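# Well-posed Bayesian Inverse Problems: Convex Priors and Vanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseini and Nigam proved that Bayesian inverse problems with convex (log-concave) priors on Banach spaces are well-posed and can be approximated consistently. The constants in their theorem, and in its later refinements, blow up as the noise vanishes. We extend the theorem to data that also contain finitely many linear measurements with arbitrary convex noise, or with no noise. The posterior is locally Lipschitz in the data and in the measurement operator, uniformly in that noise. For purely linear problems the estimates hold in every Wasserstein distance $W_p$, $p<\infty$, built on the Cameron–Martin norm of the prior. Their constants do not depend on the prior, and their growth in $p$ is optimal.

## 1. Introduction

Suppose that an unknown $u$ in a Banach space $X$, with prior law $\mu_0$, is to be recovered from two kinds of data that are independent given $u$. The first is an element $y$ of a Banach space $Y$ with likelihood $\exp(-\Phi(u;y))$. It may come from a nonlinear forward map. The second is a vector of $m\ge0$ linear measurements

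$$z=Au+\eta, \tag{1.1}$$

where $A:X\to\mathbb R^m$ is bounded and linear and $\eta$ is independent of $u$. If $\nu^a$ denotes the law of $u$ given $z=a$, the posterior $\mu^{y,a}$ is

$$\frac{d\mu^{y,a}}{d\nu^a}(u)=\frac{e^{-\Phi(u;y)}}{Z(y,a)},\qquad Z(y,a)=\int_X e^{-\Phi(u;y)}\,d\nu^a(u). \tag{1.2}$$

The main theorem of Hosseini and Nigam [19, Sec. 3] concerns a convex prior and $m=0$, so that $\nu^a=\mu_0$. Under growth and continuity conditions on $\Phi$, the posterior is locally Lipschitz in $y$ in the Hellinger metric, and it inherits the convergence rate of approximations of $\Phi$. These estimates use convexity only through the exponential tails of $\mu_0$.

The measurement (1.1) can be absorbed into $\Phi$ if $\eta$ has a positive and sufficiently regular density. This excludes bounded noise and exact measurements, and it gives constants that diverge as the noise vanishes. We show that convexity removes these restrictions. If $\mu_0$ and the law of $\eta$ are convex, and $z$ is scaled to have identity covariance, then

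$$W_p(\nu^a,\nu^{a'})\le C\,p\,R^3\,|a-a'|,\qquad a,a'\in D_R,\quad R\ge m. \tag{1.3}$$

Here $C$ is universal, $D_R$ is an explicit convex set that contains $z$ with probability at least $1-Cm/R$, and transport is measured in the Cameron–Martin norm. The case $\eta=0$ is included, and a similar bound holds for perturbations of $A$ and $\eta$ (Theorem 3.4). From this we deduce our main result, Theorem 3.8, which gives well-posedness and consistent approximation of (1.2) uniformly in $A$ and $\eta$. For $m=0$ it is the theorem of [19].

Hellinger well-posedness goes back to [28] for Gaussian priors and [15] for Besov priors, and was extended to heavy tails in [18, 29]. Latz [23] proved continuity, without a rate, under very weak assumptions. The Lipschitz bounds of Sprungk [27] and of Cvetković and Lie [14] hold for general priors and include $W_1$, but they deteriorate as the normalizing constant tends to zero. Dolera and Mainini [16] bound the $W_2$-Lipschitz constant by the product of a Poincaré constant and a Fisher functional, and they also treat smoothly moving supports. That product diverges with vanishing noise even when one coordinate of a planar Gaussian is observed. Exact conditioning of Gaussian priors is studied in [9, 22], and for general priors a continuity property of $a\mapsto\nu^a$ is taken as a hypothesis in [10].

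The closest geometric results known to us are the dimension-dependent $W_2$ stability estimates for the Brunn–Minkowski inequality of Eldan and Klartag [17], and the coupling of exponential tilts by Klartag and Lehec [21]. We know of no earlier bound like (1.3) for general convex measures in infinite dimensions, even for the norm of $X$ and with a constant depending on the prior. Our proof uses the Kannan–Lovász–Simonovits (KLS) inequality, established in the recent preprints [2, 4, 30]. Remark 1 gives a version for Hilbert spaces that does not need it.

**Example 1 (Deconvolution with accurate data).** Let $u$ be a Fourier series with independent Laplace or uniform coefficients, and let $Au$ consist of $m$ point values of a blurred copy of $u$. One wants an error bound for truncating the series that remains useful as the instrument becomes more accurate.

**Example 2 (Porous medium flow with core samples).** Let $u$ be a log-permeability and $y$ a vector of noisy pressure readings. In addition, $u$ is measured at $m$ boreholes, exactly or up to a uniformly distributed error. The resulting likelihood is singular or discontinuous.

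Section 2 contains a perturbation estimate that does not use convexity. Section 3 proves (1.3) and the main theorem. Section 4 returns to the examples and discusses optimality.

### 1.1. Key definitions

All measures are Radon, and $\nu(f)=\int f\,d\nu$. The letters $C,c$ denote positive universal constants that may change from line to line, and $B(a,r)$ is an open Euclidean ball. A probability measure $\mu$ is *convex* if

$$\mu(tE+(1-t)F)\ge\mu(E)^t\mu(F)^{1-t}$$

for all compact $E,F$ and $0<t<1$. A random vector is convex if its law is.

Let $u\sim\mu_0$ be convex, with mean $\bar u$. The *Cameron–Martin norm* is

$$\|h\|_{\mu_0}=\sup\{\ell(h):\ \ell\in X^*,\ \operatorname{Var}\ell(u)\le1\}\in[0,\infty].$$

It satisfies $\|h\|_X\le\sigma\|h\|_{\mu_0}$ whenever it is finite, where $\sigma^2=\sup_{\|\ell\|\le1}\operatorname{Var}\ell(u)$. For $1\le p<\infty$ put

$$W_p(\mu,\mu')^p=\inf_\gamma\int\|u-u'\|_{\mu_0}^p\,d\gamma,\qquad d_H(\mu,\mu')^2=\frac12\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2,$$

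where $\gamma$ ranges over couplings. For auxiliary measures on $\mathbb R^n$, $W_p$ refers to the Euclidean norm.

When $\eta=0$ the measures $\nu^a$ are mutually singular, so the Hellinger metric alone cannot express their stability.

**Definition 1.1.** Fix $p$. We say that $\mu'$ is *within $(\delta_1,\delta_2)$ of $\mu$* if some probability measure $\tilde\mu$ satisfies $W_p(\mu,\tilde\mu)\le\delta_1$ and $d_H(\tilde\mu,\mu')\le\delta_2$.

For $\delta_1=0$ this says exactly that $d_H(\mu,\mu')\le\delta_2$.

**Definition 1.2.** A *convex measurement* is a random vector $z\in\mathbb R^m$ with nonsingular covariance such that $(u,z)$ is convex. We write $\pi$ for its upper semicontinuous log-concave density, $\Omega$ for the interior of its support, and

$$D_R=D_R(z)=\{a:\ \pi\ge e^{-R}\text{ on }B(a,1/R)\}.$$

The sets $D_R$ are compact, convex and increasing in $R$. Every compact subset of $\Omega$ lies in one of them.

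In (1.1) the pair $(u,z)$ is convex whenever $\eta$ is convex. This covers Gaussian, Laplace, uniform and zero noise. We normalize by $\operatorname{Cov}z\ge I$. If coordinates are chosen so that $\operatorname{Cov}(Au)=I$, this holds for every noise.

## 2. Well-posedness

This section shows how a transport estimate between two reference measures passes through Bayes' rule. Conditions (i)–(iv) below are those of [19], with local Lipschitz continuity in $u$ weakened to continuity. Condition (v) is used only when $m\ge1$.

**Assumption 1.** There are $\alpha_1,\alpha_2,\alpha_4\ge0$ and, for each $r>0$, a constant $K=K(r)$ such that whenever $\|y\|_Y,\|y'\|_Y<r$:

- (i) $\Phi(u;y)\ge-K-\alpha_1\|u\|_X$;
- (ii) $\Phi(u;y)\le K$ if $\|u\|_X<r$;
- (iii) $\Phi(\cdot\,;y)$ is continuous;
- (iv) $|\Phi(u;y)-\Phi(u;y')|\le Ke^{\alpha_2\|u\|_X}\|y-y'\|_Y$;
- (v) $|\Phi(u;y)-\Phi(u';y)|\le Ke^{\alpha_4\max(\|u\|_X,\|u'\|_X)}\|u-u'\|_X$.

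**Assumption 2.** The approximations $\Phi_N$ are Borel in $u$ and satisfy (i) and (ii) with the same constants. For some $\alpha_3\ge0$ and all $\|y\|_Y<r$,

$$|\Phi(u;y)-\Phi_N(u;y)|\le Ke^{\alpha_3\|u\|_X}\psi(N).$$

**Theorem 2.1.** *Let $\kappa>0$, and let $\nu,\nu'$ be probability measures under which $e^{\kappa\|u\|_X}$ has integral at most $M$. Suppose that Assumptions 1(i)–(iv) and 2 hold with $\kappa\ge\alpha_1+2\max(\alpha_2,\alpha_3)$, and that one of the following holds:*

- *(a) $\nu=\nu'$ and $\Delta=0$;*
- *(b) $\Delta>0$, $W_s(\nu,\nu')\le s^2\Delta$ for all $s\ge1$, and Assumption 1(v) holds with $\kappa>\alpha_1+2\alpha_4$.*

*Then for $\|y\|_Y,\|y'\|_Y<r$ the probability measures $\mu\propto e^{-\Phi(\cdot;y)}\nu$ and $\mu'\propto e^{-\Phi_N(\cdot;y')}\nu'$ are well defined, and $\mu'$ is within*

$$\big(L\Delta,\ L(\Delta+\|y-y'\|_Y+\psi(N))\big)$$

*of $\mu$. The constant $L$ depends only on $p,r,\kappa,M$, the $\alpha_i$, the function $K$ and an upper bound for $\sigma$.*

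*Proof.* We apply the argument of [19, 28] to a coupling. By Markov's inequality, $\nu$ and $\nu'$ give mass at least $1/2$ to the ball of radius $\kappa^{-1}\log(2M)$. Hence (i) and (ii) place both normalizing constants in $[1/L,L]$.

In case (a) let $\gamma$ be the diagonal coupling. In case (b) put $s=\max(p,2)\kappa/(\kappa-\alpha_1-2\alpha_4)$, and choose a coupling $\gamma$ under which $\|u-u'\|_{\mu_0}$ has $L^s$ norm at most $2s^2\Delta$. Set

$$f_1=e^{-\Phi(u;y)/2},\qquad f_2=e^{-\Phi_N(u';y')/2},\qquad \gamma_i=f_i^2\gamma/\gamma(f_i^2).$$

The first marginal of $\gamma_1$ is $\mu$ and the second marginal of $\gamma_2$ is $\mu'$. Let $\tilde\mu$ be the second marginal of $\gamma_1$. By (i) and Hölder's inequality,

$$W_p(\mu,\tilde\mu)^p\le L\int e^{\alpha_1\|u\|_X}\|u-u'\|_{\mu_0}^p\,d\gamma\le L\Delta^p.$$

Write $U=\max(\|u\|_X,\|u'\|_X)$, so that $\gamma(e^{\kappa U})\le2M$. Changing $u$, $y$ and $\Phi$ one at a time, the mean value theorem gives, $\gamma$-almost everywhere,

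$$|f_1-f_2|\le Le^{\alpha_1U/2}\Big(e^{\alpha_4U}\sigma\|u-u'\|_{\mu_0}+e^{\alpha_2U}\|y-y'\|_Y+e^{\alpha_3U}\psi(N)\Big).$$

The first term is absent in case (a). In case (b) it is controlled by Hölder's inequality and the choice of $s$. Thus $\|f_1-f_2\|_{L^2(\gamma)}\le L(\Delta+\|y-y'\|_Y+\psi(N))$. Passing to marginals does not increase $d_H$, so

$$d_H(\tilde\mu,\mu')\le d_H(\gamma_1,\gamma_2)\le\sqrt2\,\|f_1-f_2\|_{L^2(\gamma)}/\|f_1\|_{L^2(\gamma)}.\qquad\square$$

## 3. Convex measures

We now verify the hypotheses of Theorem 2.1 for the conditional measures of a convex prior. In Sections 3.1 and 3.2 we take $m\ge1$.

### 3.1. Preliminary results

**Theorem 3.1** ([4, Thm. 1.1] and [26, Thm. 2.4]). *Let $\nu$ be a convex measure on $\mathbb R^n$ with a density and with $\operatorname{Cov}\nu\le s^2I$. For Lipschitz $f$ and $1\le p<\infty$,*

$$\|f-\nu(f)\|_{L^p(\nu)}\le Cps\,\|\nabla f\|_{L^p(\nu)}.$$

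The case $p=2$ is the KLS inequality. E. Milman's theorem deduces the other cases from it.

We call a function $e^{-V}$ *regular* if $V$ is smooth and $\delta I\le\nabla^2V\le\delta^{-1}I$ for some $\delta>0$. Regularity is preserved by invertible affine changes of variables and by restriction to affine subspaces. It justifies all differentiations under the integral sign below. We use the following standard facts.

**(F1)** [6, 7] A measure is convex if and only if its finite-dimensional projections are. Convexity is preserved by products, continuous linear maps, weak limits, and normalized reweighting by $e^{-V}$ with $V$ convex and continuous. A convex measure integrates $e^{\kappa\|u\|_X}$ for some $\kappa>0$. If $\xi\in\mathbb R^n$ is convex and $q$ is a seminorm with $\mathbb Eq(\xi)\le c$, then $\mathbb Ee^{q(\xi)}\le2$.

**(F2)** A log-concave density on $\mathbb R^m$ with covariance $\Sigma$ is at most $C^m/\sqrt{\det\Sigma}$. This is the slicing theorem [20] in its form for densities. If the density is centered and $\Sigma=I$, it is at least $e^{-Cm}$ on $B(0,1/9)$ [24, Thm. 5.14].

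**(F3)** If log-concave densities converge weakly to a density, they converge almost everywhere [13, Prop. 2]. By concavity of their logarithms, the convergence is locally uniform in the interior of the support of the limit.

**(F4)** Let $\nu=e^{-V}dx$ be a regular probability measure and $\mathcal L\phi=e^V\operatorname{div}(e^{-V}\nabla\phi)$. For $\phi\in C_c^\infty$, Bochner's identity reads

$$\nu((\mathcal L\phi)^2)=\nu\big(\|\nabla^2\phi\|_{HS}^2+\langle\nabla^2V\,\nabla\phi,\nabla\phi\rangle\big).$$

The functions $\mathcal L\phi$ are dense in the mean-zero subspace of $L^2(\nu)$ [11].

**(F5)** The $W_2$-optimal (Brenier) map between two regular probability densities is the gradient of a convex function. It is bi-Lipschitz by Caffarelli's contraction theorem [8].

The next lemma is a dual form of the dynamic description of $W_p$, which also underlies [16]. We write $p'=p/(p-1)$.

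**Lemma 3.2.** *Let $p\ge2$. Let $\rho_t(x)$, $0\le t\le1$, be probability densities on $\mathbb R^n$ that are $C^1$ in $(x,t)$ and have bounded moments of each order. Suppose that*

$$\Big|\frac d{dt}\int f\rho_t\,dx\Big|\le\beta(t)\|\nabla f\|_{L^{p'}(\rho_t)}\qquad\text{for all }f\in C_c^\infty.$$

*Then $W_p(\rho_0,\rho_1)\le\|\beta\|_{L^p(0,1)}$.*

*Proof.* For $\varphi\in C_c^\infty(\mathbb R^n\times(0,1))$, the functional $\nabla_x\varphi\mapsto\iint\varphi\,\partial_t\rho$ has norm at most $\|\beta\|_{L^p}$ with respect to $L^{p'}(\rho_t\,dx\,dt)$. By the Hahn–Banach theorem it is represented by a vector field $v$ whose $L^p(\rho_t\,dx\,dt)$ norm is at most $\|\beta\|_{L^p}$. Then $\partial_t\rho+\operatorname{div}(\rho v)=0$, so $W_p(\rho_0,\rho_1)\le\int_0^1\|v_t\|_{L^p(\rho_t)}dt$ by [1, Thm. 8.3.1]. $\square$

**Lemma 3.3.** *If $z$ is convex and $\operatorname{Cov}z=I$, then $\mathbb P(z\notin D_R)\le Cm/R$.*

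*Proof.* We may assume that $\mathbb Ez=0$ and that $R/m$ exceeds a large constant. By (F2), the convex set $S=\{\pi\ge e^{-R}\}$ contains $B(0,1/9)$. Hence $(1-\theta)S\subset D_R$ for $\theta=9/R$. Also $\pi((1-\theta)a)\ge\pi(a)^{1-\theta}\pi(0)^\theta\ge e^{-Cm\theta}\pi(a)$, so

$$\mathbb P(z\in D_R)\ge(1-\theta)^me^{-Cm\theta}\,\mathbb P(z\in S).$$

Finally, $\pi(a/2)\ge\sqrt{\pi(a)\pi(0)}$ gives

$$\mathbb P(z\notin S)\le e^{-R/2}\int\sqrt\pi\le e^{-R/2}\,2^m\pi(0)^{-1/2}\le e^{-R/4}.\qquad\square$$

### 3.2. Conditioning of convex measures

**Theorem 3.4.** *Let $\mu_0$ be a convex measure on a Banach space $X$ and let $z\in\mathbb R^m$ be a convex measurement.*

*(i) The law of $u$ given $z=a$ has a unique weakly continuous version $(\nu^a)_{a\in\Omega}$. Each $\nu^a$ is convex.*

*Suppose further that $\operatorname{Cov}z\ge I$, $R\ge m$, $a,a'\in D_R(z)$ and $1\le p<\infty$.*

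*(ii) We have $W_p(\nu^a,\nu^{a'})\le CpR^3|a-a'|$. For every $\kappa>0$,*

$$\nu^a\big(e^{\kappa\|u-\bar u\|_X}\big)\le e^{CR}\,\mu_0\big(e^{\kappa\|u-\bar u\|_X}\big)^4. \tag{3.1}$$

*(iii) Let $(u,z,\hat z)$ be convex, with $\epsilon:=(\mathbb E|z-\hat z|^2)^{1/2}\le c/R^2$. Then $D_R(z)\subset D_{6R}(\hat z)$. The law $\hat\nu^a$ of $u$ given $\hat z=a$ also satisfies (3.1), and*

$$W_p(\nu^a,\hat\nu^a)\le Cp^2R^5\epsilon.$$

If $\eta$ in (1.1) has a continuous density $\pi_\eta$, uniqueness identifies $\nu^a$ with the usual posterior, proportional to $\pi_\eta(a-Au)\,\mu_0(du)$.

The main step is a differential inequality for parallel sections of a regular function. Transport towards a section on the right bounds the derivative from below, and transport towards a section on the left bounds it from above.

**Proposition 3.5.** *Let $e^{-V(x,t)}$ be regular on $\mathbb R^n\times\mathbb R$. Put $e^{-w(t)}=\int e^{-V(x,t)}dx$, and let $\nu_t$ have density $\rho_t=e^{w(t)-V(\cdot,t)}$. Suppose that*

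$$|w'(t)|\le1,\qquad\nu_t(\langle x,\theta\rangle^2)\le|\theta|^2\qquad(|t|\le1,\ \theta\in\mathbb R^n).$$

*Then there is $g\ge0$, with $\|g\|_{L^p(\nu_0)}\le Cp$ for all $p\ge1$, such that every Lipschitz $f$ satisfies*

$$\Big|\frac d{dt}\Big|_{t=0}\nu_t(f)\Big|\le\nu_0(g|\nabla f|).$$

*Proof. Step 1: $W_2(\nu_0,\nu_1)\le C$.* We use the formula for $w''$ from the $L^2$ proofs of Prékopa's theorem [3, 12]. Fix $t\in[0,1]$, put $h=\partial_tV-w'$, and let $\mathcal L$ be the operator of (F4) for $\nu_t$. Differentiation gives

$$\nu_t(h)=0,\qquad\tfrac d{dt}\nu_t(f)=-\nu_t(fh),\qquad w''=\nu_t(\partial_t^2V)-\nu_t(h^2).$$

For $\phi\in C_c^\infty$ we have $\nu_t(h\mathcal L\phi)=-\nu_t(\nabla_x\partial_tV\cdot\nabla\phi)$. With $\zeta=(\nabla\phi,1)$, Bochner's identity therefore yields

$$w''+\nu_t((h-\mathcal L\phi)^2)=\nu_t(\|\nabla^2\phi\|_{HS}^2)+\nu_t(\langle\nabla^2_{x,t}V\,\zeta,\zeta\rangle)\ge\nu_t(\|\nabla^2\phi\|_{HS}^2).$$

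Choose $\phi_k$ with $\mathcal L\phi_k\to h$ in $L^2(\nu_t)$. Theorem 3.1, applied to the components of $\nabla\phi_k$, gives

$$\limsup_k\nu_t\big(|\nabla\phi_k-\nu_t(\nabla\phi_k)|^2\big)\le Cw''(t). \tag{3.2}$$

Moreover $\frac d{dt}\nu_t(f)=\lim_k\nu_t(\nabla f\cdot\nabla\phi_k)$ for smooth Lipschitz $f$. In particular the mean $\bar x_t$ of $\nu_t$ has derivative $\lim_k\nu_t(\nabla\phi_k)$. For the centered translate $\bar\nu_t$ of $\nu_t$ and $f\in C_c^\infty$, it follows that

$$\tfrac d{dt}\bar\nu_t(f)=\lim_k\int\nabla f(x-\bar x_t)\cdot\big(\nabla\phi_k-\nu_t(\nabla\phi_k)\big)\,d\nu_t.$$

By (3.2) and Lemma 3.2, $W_2(\bar\nu_0,\bar\nu_1)^2\le C(w'(1)-w'(0))\le 2C$. Since $|\bar x_t|\le1$, the claim follows.

*Step 2: domination of the interpolant.* Let $T$ be the Brenier map from $\nu_0$ to $\nu_1$. Put $v_+(x)=T(x)-x$ and $T_s=\mathrm{id}+sv_+$. For $0\le s\le1$ the map $T_s$ is Lipschitz and strongly monotone, hence a bi-Lipschitz bijection. We repeat McCann's computation [25], which is used similarly in [17, Lem. 4.1].

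Almost everywhere, $\nabla T$ is positive definite and $\det\nabla T=\rho_0/(\rho_1\circ T)$. The arithmetic–geometric mean inequality gives $\det\nabla T_s\ge(\det\nabla T)^s$. By convexity of $V$,

$$\frac{\rho_0(x)}{\det\nabla T_s(x)}\le\rho_0(x)^{1-s}\rho_1(Tx)^s\le e^{(1-s)w(0)+sw(1)-w(s)}\rho_s(T_sx).$$

The left side is the density of $(T_s)_\#\nu_0$ at $T_sx$, and the exponent is at most $2s$. Thus

$$(T_s)_\#\nu_0\le e^{2s}\nu_s,\qquad0\le s\le1. \tag{3.3}$$

*Step 3: $\|v_+\|_{L^p(\nu_0)}\le Cp$.* As in Minty's parametrization of a monotone graph, $\langle Tx-Tx',x-x'\rangle\ge0$ implies

$$|v_+(x)-v_+(x')|\le2|T_{1/2}x-T_{1/2}x'|.$$

So $H=|v_+|\circ T_{1/2}^{-1}$ is 2-Lipschitz on $\mathbb R^n$. Put $\bar H=\nu_{1/2}(H)$. By (3.3) and Theorem 3.1,

$$\big\||v_+|-\bar H\big\|_{L^p(\nu_0)}\le e^{1/p}\|H-\bar H\|_{L^p(\nu_{1/2})}\le Cp.$$

Step 1 says that $\|v_+\|_{L^2(\nu_0)}\le C$. Taking $p=2$ gives $\bar H\le C$, and the claim follows. Reversing $t$ gives a field $v_-$ with the same bounds that satisfies (3.3) with $\nu_{-s}$ in place of $\nu_s$.

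*Step 4: conclusion.* Write $\Lambda f=\frac d{dt}|_{t=0}\nu_t(f)$, and first let $f\ge0$ be Lipschitz. By (3.3),

$$\int f(x+sv_\pm(x))\,d\nu_0\le e^{2s}\nu_{\pm s}(f),$$

with equality at $s=0$. Take right derivatives at $0$, using Rademacher's theorem and dominated convergence. This gives $\nu_0(\nabla f\cdot v_\pm)\le2\nu_0(f)\pm\Lambda f$. Hence

$$|\Lambda f|\le\nu_0\big((|v_+|+|v_-|)|\nabla f|\big)+2\nu_0(f).$$

For general $f$, apply this to the positive and negative parts of $f-\nu_0(f)$. The lengths of their gradients add up to $|\nabla f|$ almost everywhere, and $\Lambda$ vanishes on constants. Therefore

$$|\Lambda f|\le\nu_0\big((|v_+|+|v_-|)|\nabla f|\big)+2\nu_0(|f-\nu_0(f)|).$$

By Theorem 3.1 with $p=1$, we can take $g=|v_+|+|v_-|+C$. $\square$

Call a finite-dimensional pair $(\xi,z)$, with $z\in\mathbb R^m$, *normalized* if it has a regular density $F$, $\operatorname{Cov}z\ge I/4$, and $\mathbb E\langle\xi,\theta\rangle^2\le4|\theta|^2$ for all $\theta$. Then $\pi\le C^m$ by (F2). In the next two lemmas $\nu^a$ is the measure with density $F(\cdot,a)/\pi(a)$.

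**Lemma 3.6.** *Let $(\xi,z)$ be normalized, $R\ge m$ and $p\ge1$.*

*(i) If $\pi(a)\ge e^{-R}$ and $q$ is a seminorm, then*

$$\nu^a(e^q)\le e^{CR}(\mathbb Ee^{q(\xi)})^4,\qquad\|q\|_{L^p(\nu^a)}\le CpR\,\mathbb Eq(\xi).$$

*(ii) If $a\in D_R$, then $|\nabla\log\pi(a)|\le CR^2$. For each unit vector $\omega\in\mathbb R^m$ there is $g$ with $\|g\|_{L^p(\nu^a)}\le CpR^3$ for all $p$, such that*

$$|\omega\cdot\nabla_a\nu^a(f)|\le\nu^a(g|\nabla f|)\qquad\text{for all Lipschitz }f.$$

*(iii) If $a,a'\in D_R$, then $W_p(\nu^a,\nu^{a'})\le CpR^3|a-a'|$.*

*Proof.* (i) Let $I_\pm(a)=\int e^{\pm q(\xi)}F(\xi,a)\,d\xi$, so that $I_-\le\pi\le C^m$. Since $q(\frac{\xi+\xi'}2)\ge\frac12(q(\xi)-q(\xi'))$, the Prékopa–Leindler inequality gives

$$I_+\big(\tfrac{a+a'}2\big)\ge I_+(a)^{1/2}I_-(a')^{1/2}\ge C^{-m/2}I_+(a)^{1/2}I_-(a').$$

Integrate in $a'$ and use $\mathbb Ee^{-q}\ge1/\mathbb Ee^q$. This gives $I_+(a)\le(4C)^m(\mathbb Ee^q)^4$, and dividing by $\pi(a)$ proves the first bound.

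For the second, scale $q$ so that $\mathbb Eq=c$. By (F1) and Jensen's inequality, $\nu^a(e^{q/R})\le(16e^{CR})^{1/R}\le C$. Hence $\|q\|_{L^p(\nu^a)}\le CpR$.

(ii) The convex function $-\log\pi$ is bounded in absolute value by $CR$ on $B(a,1/R)$. Its gradient is therefore at most $CR^2$ on $B(a,1/(2R))$. By this and (i), the function $(x,t)\mapsto F(\lambda x,a+t\tau\omega)$ satisfies the hypotheses of Proposition 3.5 for $\lambda=CR$ and $\tau=c/R^2$. Undoing the scaling multiplies $g$ by $\lambda/\tau\le CR^3$.

(iii) For $p\ge2$, apply (ii), Hölder's inequality and Lemma 3.2 along the segment $[a,a']\subset D_R$. For $p<2$ use $W_p\le W_2$. $\square$

Next we perturb the measurement. The perturbation is included among the coordinates of $\xi$.

**Lemma 3.7.** *Let $(\xi,z)$ be normalized, with $\xi=(x,b)$, $b\in\mathbb R^m$, $\mathbb E|b|^2\le2$ and $\operatorname{Cov}z\ge I/2$. Let $R\ge m$ and $0\le\epsilon\le c/R^2$. For $0\le s\le1$ put $z_s=z+s\epsilon b$. Then $(\xi,z_s)$ is normalized and $D_R(z)\subset D_{3R}(z_s)$. The laws $\nu_s^a$ of $\xi$ given $z_s=a$ satisfy*

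$$W_p(\nu_0^a,\nu_1^a)\le Cp^2R^5\epsilon,\qquad a\in D_R(z).$$

*Proof.* The pair $(\xi,z_s)$ has the regular density $F_s(\xi,a)=F(\xi,a-s\epsilon b)$. For $\epsilon\le1/8$ we have $\operatorname{Cov}z_s\ge(2^{-1/2}-\sqrt2\,\epsilon)^2I\ge I/4$, so the pair is normalized. Let $\pi_s$ be the density of $z_s$.

Fix $a\in D_R(z)$, put $\delta=1/(4R)$, and let $a'\in B(a,3\delta)$. Given that $z$ equals any point of $B(a',\delta/2)$, the mean of $|b|$ is at most $CR$ by Lemma 3.6(i). For small $c$, the event $\epsilon|b|<\delta/2$ therefore has conditional probability at least $1/2$. Hence

$$\mathbb P(z_s\in B(a',\delta))\ge2^{-m-1}e^{-R}\operatorname{vol}B(a',\delta)\ge e^{-3R}\operatorname{vol}B(a',\delta).$$

So every such ball meets the closed convex set $S=\{\pi_s\ge e^{-3R}\}$. If some $a_0\in B(a,2\delta)$ lay outside $S$, separation would give a unit vector $\omega$ with $B(a_0+\delta\omega,\delta)\cap S=\emptyset$, a contradiction. Thus $B(a,2\delta)\subset S$, and $a\in D_{3R}(z_s)$.

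For the transport bound we may take $p\ge2$. Fix $s$, $a$ and $f\in C_c^\infty$. Put $\bar f=f-\nu_s^a(f)$, and keep the subtracted constant fixed when differentiating. Integrating the identity $\partial_sF_s=-\epsilon\sum_jb_j\partial_{a_j}F_s$ against $\bar f$ gives

$$\partial_s\nu_s^a(f)=-\epsilon\sum_{j=1}^m\Big(\partial_{a_j}\nu_s^a(b_j\bar f)+\partial_j\log\pi_s(a)\,\nu_s^a(b_j\bar f)\Big).$$

The function $b_j\bar f$ is Lipschitz, with $|\nabla(b_j\bar f)|\le|b_j||\nabla f|+|\bar f|$. Let $g_j$ be given by Lemma 3.6(ii) for $(\xi,z_s)$, the parameter $3R$ and the $j$th coordinate direction. With norms taken under $\nu_s^a$,

$$|\partial_s\nu_s^a(f)|\le\epsilon\sum_j\Big(\|g_j\|_{2p}\|b_j\|_{2p}\|\nabla f\|_{p'}+\big(\|g_j\|_p+CR^2\|b_j\|_p\big)\|\bar f\|_{p'}\Big).$$

Lemma 3.6(i) gives $\|b_j\|_{2p}\le CpR$ and $\operatorname{Cov}\nu_s^a\le CR^2I$. Since $p'\le2$, Theorem 3.1 gives $\|\bar f\|_{p'}\le CR\|\nabla f\|_{p'}$. The right side is thus at most $C\epsilon mp^2R^4\|\nabla f\|_{p'}$, and Lemma 3.2 completes the proof. $\square$

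*Proof of Theorem 3.4.* Put $b=(\hat z-z)/\epsilon$. If $\epsilon=0$, or no $\hat z$ is given, put $b=0$. By rescaling $z$ we may assume $\operatorname{Cov}z\ge I$ in (i) as well.

*Step 1: finite dimensions.* Let $x\in\mathbb R^n$ be a continuous affine image of $u$ with mean zero and identity covariance. Convolve the law of $(x,b,z)$ with $\mathcal N(0,I/k)$, multiply by $e^{-|\cdot|^2/(2k)}$, and normalize. The resulting vectors $(x_k,b_k,z_k)$ have regular densities. They converge to $(x,b,z)$ in law, together with their first and second moments. For large $k$ they therefore satisfy the hypotheses of Lemmas 3.6 and 3.7. Also, for every seminorm $q$, the triangle inequality gives

$$\limsup_k\mathbb Ee^{q(x_k)}\le\mathbb Ee^{q(x)}. \tag{3.4}$$

By (F3), the densities $\pi_k$ of $z_k$ converge to $\pi$ locally uniformly on $\Omega$. So for each $R\ge m$ we have $D_R(z)\subset D_{2R}(z_k)$ for large $k$.

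Let $\nu_k^a$ be the law of $x_k$ given $z_k=a$. By Lemma 3.6, the maps $a\mapsto\nu_k^a$ on $D_R(z)$ are uniformly Lipschitz in $W_1$. Their values have bounded second moments, and so lie in a $W_1$-compact set. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly on $\Omega$. For bounded Lipschitz $f$ and $\chi\in C_c(\Omega)$ we can pass to the limit in

$$\mathbb Ef(x_k)\chi(z_k)=\int\chi(a)\,\nu_k^a(f)\,\pi_k(a)\,da.$$

Each limit is therefore a continuous version of the law of $x$ given $z=a$. Two such versions agree almost everywhere, hence everywhere, so the whole sequence converges.

The limit measures are convex by (F1). By lower semicontinuity and (3.4), they satisfy on $D_R(z)$ the transport bound of Lemma 3.6(iii) and the first bound of Lemma 3.6(i), with $x$ in place of $\xi$.

In the setting of (iii), Lemma 3.7 applies with $2R$ in place of $R$. It shows that the preceding argument also works for $\hat z_k=z_k+\epsilon b_k$, which converges in law to $\hat z$. It gives $D_R(z)\subset D_{6R}(\hat z_k)$, and hence $D_R(z)\subset D_{6R}(\hat z)$ by (F3). Its transport bound passes to the limit by lower semicontinuity.

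*Step 2: coordinates on $X$.* Translate so that $\bar u=0$, and replace $X$ by the closed linear span of the support of $\mu_0$. This space is separable. By the Hahn–Banach theorem, $\|\cdot\|_{\mu_0}$ is unchanged on it.

Let $(\lambda_k)$ be weak-$*$ dense in the unit ball of $X^*$. Gram–Schmidt in $L^2(\mu_0)$ gives an orthonormal sequence $(\ell_i)$, possibly finite, with the same linear span. Put $J_n=(\ell_1,\dots,\ell_n)$. Each $\ell\in X^*$ is the pointwise limit of a bounded sequence in this span, and that sequence also converges in $L^2(\mu_0)$. Consequently

$$\|h\|_{\mu_0}=\sup_n|J_nh|,\qquad\|h\|_X=\sup_k|\lambda_k(h)|.$$

For probability measures $\mu,\mu'$ on $X$ we claim that

$$W_p(\mu,\mu')=\sup_nW_p\big((J_n)_\#\mu,(J_n)_\#\mu'\big). \tag{3.5}$$

The inequality $\ge$ is clear. For the converse, use disintegration to lift an optimal coupling of the $n$th projections to a coupling $\gamma_n$ of $\mu$ and $\mu'$. These couplings are tight. Let $\gamma$ be a weak limit point. For each $k$, lower semicontinuity bounds $\int|J_k(u-u')|^pd\gamma$ by the $p$th power of the supremum. Monotone convergence gives (3.5).

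*Step 3: conclusion.* Take any regular conditional law of $u$ given $z=a$. For $a$ in a set of full Lebesgue measure in $\Omega$, it has a finite first moment, and for every $n$ its image under $J_n$ is the continuous version from Step 1 with $x=J_nu$.

By (3.5), this family is locally Lipschitz on that set for the ordinary Wasserstein-1 metric of $(X,\|\cdot\|_X)$. That metric is complete, so the family extends continuously to $\Omega$. Call the extension $\nu^a$. By continuity, its projections are those of Step 1 for every $a\in\Omega$. Uniqueness follows as before.

Every finite-dimensional projection of $\nu^a$ is a weak limit of linear images of the measures $(J_n)_\#\nu^a$. So $\nu^a$ is convex by (F1). The transport bounds follow from Step 1 and (3.5). Finally, (3.1) follows for $\nu^a$ and $\hat\nu^a$ from Step 1 with $q=\kappa\max_{j\le k}|\lambda_j|$ and monotone convergence. $\square$

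**Remark 1.** Suppose that $X$ is a Hilbert space and $\|\cdot\|_{\mu_0}$ is replaced by the weaker norm $\|\cdot\|_X/s_0$, where $s_0^2=\mathbb E\|u-\bar u\|_X^2$. Then the KLS inequality is not needed. Take for $J_n$ orthonormal coordinates divided by $s_0$. Replace the bounds on directional second moments, in Proposition 3.5 and in the definition of a normalized pair, by the same bounds on total second moments. Lemma 3.6(i) with $q=|\cdot|$ passes these to the conditional measures. Theorem 3.1 is then used only with $\operatorname{tr}\operatorname{Cov}\nu\le s^2$, where it follows from Bobkov's inequality [5] and [26].

### 3.3. The main theorem

For $m=0$ we use the conventions $\nu^a=\mu_0$ and $|a-a'|=\epsilon_N=0$.

**Theorem 3.8.** *Let $X,Y$ be Banach spaces and let $\mu_0$ be a convex measure on $X$. Let $\kappa>0$ satisfy $M=\mu_0(e^{\kappa\|u\|_X})<\infty$. Let $z\in\mathbb R^m$, $m\ge0$, be a convex measurement with $\operatorname{Cov}z\ge I$. Suppose that $\Phi$ satisfies Assumption 1(i)–(iv) with $\kappa\ge\alpha_1+2\alpha_2$. If $m\ge1$, suppose also that Assumption 1(v) holds with $\kappa>\alpha_1+2\alpha_4$.*

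*Fix $1\le p<\infty$, $r>0$ and $R\ge\max(m,1)$. The following hold for all $\|y\|_Y,\|y'\|_Y<r$ and $a,a'\in D_R$.*

*(i) (Well-posedness.) The posterior (1.2) is well defined, and $\mu^{y',a'}$ is within*

$$\big(L|a-a'|,\ L|a-a'|+L\|y-y'\|_Y\big)$$

*of $\mu^{y,a}$.*

*(ii) (Consistent approximation.) Let $\Phi_N$ satisfy Assumption 2 with $\kappa\ge\alpha_1+2\alpha_3$. Let $(u,z,z_N)$ be convex, with $\epsilon_N=(\mathbb E|z-z_N|^2)^{1/2}\le c/R^2$. Then the posterior $\mu_N^{y,a}$ defined by $\Phi_N$ and $z_N$ is within*

$$\big(L\epsilon_N,\ L\epsilon_N+L\psi(N)\big)$$

*of $\mu^{y,a}$.*

*(iii) (Convexity.) If $\Phi(\cdot\,;y)$ is convex, then so is $\mu^{y,a}$.*

*The constant $L$ depends only on $p,r,R,\kappa,M$, the $\alpha_i$ and the function $K$. In particular, in the model (1.1) it does not depend on $A$ or on the law of $\eta$.*

*Proof.* Jensen's inequality gives $e^{\kappa\|\bar u\|_X}\le M$. By (3.1), $e^{\kappa\|u\|_X}$ has integral at most $e^{CR}M^9$ under all the conditional measures involved. Also $\sigma^2\le\mathbb E\|u\|_X^2\le2M/\kappa^2$.

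By Theorem 3.4(ii), Theorem 2.1 applies with $\Phi_N=\Phi$ and $\Delta=CR^3|a-a'|$. This proves (i). By Theorem 3.4(iii), it also applies with $y'=y$ and $\Delta=CR^5\epsilon_N$. This proves (ii). Part (iii) follows from Theorem 3.4(i) and (F1). $\square$

**Corollary 3.9.** *Suppose in addition that $\kappa>\alpha_1$, which is automatic if $m\ge1$. For every 1-Lipschitz $f:X\to\mathbb R$,*

$$|\mu^{y,a}(f)-\mu^{y',a'}(f)|\le L\big(|a-a'|+\|y-y'\|_Y\big),\qquad|\mu^{y,a}(f)-\mu_N^{y,a}(f)|\le L\big(\epsilon_N+\psi(N)\big).$$

*Proof.* Take $f(0)=0$. Let $\mu,\mu'$ be the two posteriors and let $\delta$ be the quantity in parentheses. Since $\kappa>\alpha_1$, both posteriors have second moments at most $L$. This settles the case $\delta\ge1$.

For $\delta<1$, take $\tilde\mu$ from Theorem 3.8 with $p=2$. Its second moment is also at most $L$. We have $|\mu(f)-\tilde\mu(f)|\le\sigma W_2(\mu,\tilde\mu)\le L\delta$, and the Cauchy–Schwarz inequality gives

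$$|\tilde\mu(f)-\mu'(f)|\le2\big(\tilde\mu(f^2)+\mu'(f^2)\big)^{1/2}d_H(\tilde\mu,\mu')\le L\delta.\qquad\square$$

## 4. Practical considerations and examples

### 4.1. Example 1: Discretization by projection and the small-noise limit

Let $u=\sum_k\gamma_k\xi_kx_k$ converge almost surely in $X$, where the $\xi_k$ are independent, centered, convex and of unit variance. Choose coordinates with $\operatorname{Cov}(Au)=I$, and let $P_Nu$ be the $N$th partial sum. For convex noise $\eta$, the vector $(u,Au,Au+\eta,AP_Nu+\eta)$ is convex by (F1). Put

$$\epsilon_N^2=\sum_{k>N}\gamma_k^2|Ax_k|^2,\qquad\varsigma^2=\mathbb E|\eta|^2.$$

Let $\nu^a_0$, $\nu^a_\eta$ and $\nu^a_{\eta,N}$ be the laws of $u$ given $Au=a$, $Au+\eta=a$ and $AP_Nu+\eta=a$, respectively. Suppose that $a\in D_R(Au)$, $R\ge m$ and $\varsigma,\epsilon_N\le c/R^2$. Two applications of Theorem 3.4(iii), the second with $6R$ in place of $R$, give

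$$W_p(\nu_0^a,\nu_\eta^a)\le Cp^2R^5\varsigma,\qquad W_p(\nu_\eta^a,\nu_{\eta,N}^a)\le Cp^2R^5\epsilon_N.$$

Thus the posterior converges at a linear rate in the noise level, at every interior data point. The number of modes needed for a given accuracy stays bounded as the noise vanishes.

### 4.2. Example 2: Porous medium flow with core samples

Take $X=C^1(\mathbb T^2)$ and $\Phi(u;y)=\frac12|\mathcal G(u)-y|^2$, where $\mathcal G$ gives the pressure readings in units of their noise. By the bounds quoted in [19, Example 6], there are constants $D,\beta$ such that $|\mathcal G(u)|\le De^{\|u\|_X}$ and $\mathcal G$ is $De^{\beta t}$-Lipschitz on the ball of radius $t$.

Assumption 1 therefore holds with $\alpha_1=0$, $\alpha_2=1$ and $\alpha_4=\beta+1$. Point evaluations are bounded on $X$. So Theorem 3.8 applies to every convex prior with $\kappa>2\beta+2$ under which the borehole values have nonsingular covariance. Its constant is the same for exact borehole data as for any convex error law.

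### 4.3. Optimality

*The powers of $p$ in Theorem 3.4 cannot be lowered.* Fix $p\ge2$, and let $(u,z)\in\mathbb R^2$ have density proportional to $e^{-u}$ on

$$\{|z|<3,\ 0<u<p(1+z/6)\}.$$

Then $0.1\le\pi\le0.27$ on $(-3,3)$. Hence $\operatorname{Var}z\ge1/(12\|\pi\|_\infty^2)\ge1$ and $[-1,1]\subset D_3$. Also $\mathbb Eu^2\le2$, so $\|h\|_{\mu_0}\ge|h|/\sqrt2$.

Let $E_\ell$ be the standard exponential law conditioned on $(0,\ell)$. Its quantile function is $Q_\ell(s)=-\log(1-s+se^{-\ell})$, and $\partial_\ell Q_\ell(s)\ge1/4$ when $\ell=p$ and $s\ge1-e^{-p}$. Fatou's lemma gives

$$\liminf_{\ell\to p}\frac{W_p(E_\ell,E_p)}{|\ell-p|}\ge\frac1{4\sqrt2\,e}.$$

Since $\nu^a=E_{p(1+a/6)}$, the constant in Theorem 3.4(ii) is at least $cp$. For $\hat z=z-tu$ with small $t>0$, we have $\epsilon\le\sqrt2\,t$ and $\hat\nu^0=E_{p/(1-pt/6)}$. So the constant in Theorem 3.4(iii) is at least $cp^2$.

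*Exponential tails do not suffice.* Let $u$ be uniform on $([0,2]\times[0,1])\cup[1,2]^2$ and let $z=u_1$. The conditional mean of $u_2$ jumps from $1/2$ to $1$ at the interior point $a=1$.

*Uniformity in the noise does not extend to nonlinear data.* Let $u$ be uniform on $(-1,2)$ and observe $u^2=y$. The conditional mean of $u$ is $0$ for $0<y<1$ and $\sqrt y$ for $1<y<4$. With Gaussian noise tending to zero, the posterior means converge to this discontinuous function. Hence $L$ must depend on the constants of $\Phi$.

*Some dependence on $R$ is necessary.* If $(u,z)$ is uniform on the disc of radius $2$, then $\nu^a$ is uniform on $\{|u|<\sqrt{4-a^2}\}$. This family is not Lipschitz up to $a=\pm2$.

## 5. Closing remarks

Convexity of the prior gives more than exponential tails. It makes the conditional measures Lipschitz in the value and in the choice of the linear measurement, with constants independent of the prior and of the dimension of $X$. This is what extends the theorem of Hosseini and Nigam to bounded noise and exact linear data, with estimates that survive the small-noise limit.

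We have not optimized the powers $R^3$ and $R^5$. Since typical data require $R$ of order $m$, the best dependence on the number of measurements remains open.
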